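\documentclass[12pt,twoside,reqno]{article}
\usepackage{amsmath,amsfonts,amssymb}
\begin{document}
\begin{center}
{\Large\textbf{A Short Proof of the Convergence Estimate of the $m$D-SPM for Symmetric Positive Definite Systems}}

\vspace{0.4cm}
Claude. Autonomous unpublished manuscript
\end{center}

\bigskip

\begin{center}
{\bf Abstract}
\end{center}
In [D. K. Salkuyeh, A generalization of the 2D-DSPM for solving linear system of equations, arXiv:0906.1798], the $m$-dimensional successive projection method ($m$D-SPM) was analyzed for a symmetric positive definite system $Ax=b$ of order $n$. The main theorem states that a step on the coordinates of the $m$ largest components, in modulus, of the residual $r$ lowers the squared $A$-norm of the error by at least $m\|r\|_2^2/(n\lambda_{\max}(A))$. We prove this theorem, with the same hypotheses and constant, by one chain of three elementary inequalities. The proof rests on the fact that $A$ times the correction agrees with $r$ on the selected coordinates. It uses no matrix inverse, no eigenvalues of a submatrix, no minimization property and no comparison with a gradient step. We also determine the cases of equality.

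\bigskip\bigskip

\noindent{\bf\large 1. Introduction}

\bigskip

We are concerned with the iterative solution of
\begin{equation}\label{e:system}
Ax=b,
\end{equation}
for a symmetric positive definite (SPD) matrix $A\in\mathbb{R}^{n\times n}$ and a vector $b\in\mathbb{R}^n$. Given an approximate solution $x_k$ and a subspace $\mathcal K$ of $\mathbb{R}^n$, a step of the orthogonal projection method \cite{Saad} is the following problem:
\begin{equation}\label{e:step}
\text{Find } x_{k+1}\in x_k+\mathcal K\quad\text{such that}\quad b-Ax_{k+1}\perp\mathcal K.
\end{equation}
It has exactly one solution, because $A$ is positive definite on $\mathcal K$. Letting $\mathcal K$ run through the coordinate axes gives the Gauss-Seidel method.

In \cite{Ujevic}, Ujevi\'c modified that method by making two corrections at a time. In \cite{Jing}, Jing and Huang merged the two corrections into one projection onto a plane, the 2D-DSPM. In \cite{Salkuyeh}, Salkuyeh allowed any dimension $m$ and called the result the $m$D-SPM. His main theorem \cite[Theorem 3]{Salkuyeh} bounds the reduction of the error from below when $\mathcal K$ is spanned by the coordinate vectors at which the residual is largest in modulus. A related bound is given in \cite{DKS}, and the method is extended to general nonsingular systems in \cite{Mustafa}.

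The purpose of this note is to prove that theorem more simply. The known proofs we are aware of either solve (\ref{e:step}) explicitly or compare its solution with a second, explicit approximation. We show that neither is needed, since the two conditions in (\ref{e:step}) can be used as they stand. The earlier proofs are already short and our ingredients are classical. The contribution is the removal of steps from the argument.

We write $\langle x,y\rangle=y^Tx$, $\langle x,y\rangle_A=\langle Ax,y\rangle$ and $\|x\|_A^2=\langle x,x\rangle_A$. The solution of (\ref{e:system}) is $x_*$. The error and the residual are $d_k=x_*-x_k$ and $r_k=b-Ax_k=Ad_k$, where $k$ counts single projection steps. The largest eigenvalue of $A$ is $\lambda=\lambda_{\max}(A)$. From now on $\mathcal J\subseteq\{1,\ldots,n\}$ has $m\geq1$ elements and $\mathcal K={\rm span}\{e_i:i\in\mathcal J\}$, where the $e_i$ are the coordinate vectors. In the discussion, $E$ is the matrix with columns $e_i$, $i\in\mathcal J$, and $g=EE^Tr_k$ is the residual with its components outside $\mathcal J$ set to zero.

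Section 2 recalls the earlier arguments. Section 3 contains the new proof and does not depend on Section 2. Consequences are drawn in Section 4, two examples follow in Section 5, and Section 6 concludes.

\bigskip\bigskip

\noindent{\bf\large 2. A brief description of earlier proofs}

\bigskip

In \cite{Salkuyeh}, as in \cite{DKS}, the projected system is solved and the solution is substituted into the error. This gives
\[
\|d_k\|_A^2-\|d_{k+1}\|_A^2=(E^Tr_k)^T(E^TAE)^{-1}E^Tr_k.
\]
The right-hand side is then estimated by the Rayleigh bound for $(E^TAE)^{-1}$, the relation between the eigenvalues of a matrix and of its inverse, and the inequality $\lambda_{\max}(E^TAE)\leq\lambda$. Finally $\|E^Tr_k\|_2^2$ is compared with $\|r_k\|_2^2$.

In optimization, the same choice of indices is called the block Gauss-Southwell rule. Its standard analysis, as in Nutini, Laradji and Schmidt \cite[Section 3.1]{Nutini}, yields the shortest earlier proof that we know. One first shows, by Pythagoras' theorem, that $x_{k+1}$ minimizes the $A$-norm of the error over $x_k+\mathcal K$. One then introduces the trial point $x_k+tg$, expands its error, and chooses $t=1/\lambda$:
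\[
\|d_{k+1}\|_A^2\leq\|d_k-tg\|_A^2
=\|d_k\|_A^2-2t\|g\|_2^2+t^2\|g\|_A^2
\leq\|d_k\|_A^2-\frac{\|g\|_2^2}{\lambda}.
\]
The same final comparison with $\|r_k\|_2^2$ ends the proof.

The work closest to our argument is that of Hong, Wang, Razaviyayn and Luo \cite[Lemma 6.1 of the arXiv version]{Hong}. For exact block minimization in cyclic or essentially cyclic order, they bound the decrease of the objective by the squared change of the gradient, using an inequality for smooth convex functions from \cite{Nesterov}. The first inequality in (\ref{e:chain}) below is the quadratic, one-step form of that bound, and the idea is credited to them. The use of Pythagoras' theorem for projection steps is also standard; see \cite{Saad,Needell}. What we add is to read the change of the residual on the selected coordinates, where it is known exactly. We have not seen the theorem of \cite{Salkuyeh} proved in this way.

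\bigskip\bigskip

\noindent{\bf\large 3. The convergence estimate}

\bigskip

The following is Theorem 3 of \cite{Salkuyeh}, where $d_k$ and $d_{k+1}$ appear as $d$ and $d_{new}$.

\bigskip

\noindent{\bf Theorem 1.} {\it Let $A$ be SPD and $1\leq m\leq n$. Let $\mathcal J$ index $m$ components of $r_k$ of largest modulus, ties being broken arbitrarily, and let $x_{k+1}$ be given by (\ref{e:step}) with $\mathcal K={\rm span}\{e_i:i\in\mathcal J\}$. Then
\begin{equation}\label{e:main}
\|d_k\|_A^2-\|d_{k+1}\|_A^2\geq\frac{m}{n\lambda_{\max}(A)}\|r_k\|_2^2.
\end{equation}}

\noindent{\bf Proof.} Put $s=x_{k+1}-x_k$. By (\ref{e:step}), $s$ vanishes outside $\mathcal J$ and $r_{k+1}=Ad_{k+1}$ vanishes on $\mathcal J$. Hence the sum $d_k=d_{k+1}+s$ is $A$-orthogonal, and $As=r_k-r_{k+1}$ agrees with $r_k$ on $\mathcal J$. Therefore
\begin{equation}\label{e:chain}
\|d_k\|_A^2-\|d_{k+1}\|_A^2=\langle As,s\rangle
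\geq\frac{1}{\lambda}\|As\|_2^2
\geq\frac{1}{\lambda}\sum_{i\in\mathcal J}(r_k)_i^2
\geq\frac{m}{n\lambda}\|r_k\|_2^2.
\end{equation}
The first inequality holds term by term in an orthonormal eigenbasis of $A$, since every eigenvalue $\mu$ satisfies $\mu\geq\mu^2/\lambda$. The second drops the components outside $\mathcal J$. The third says that the mean of the $m$ largest of $n$ numbers is at least the mean of all of them. \qquad $\Box$

\bigskip

Both proofs in Section 2 also use one expansion of the error, one eigenvalue bound and the comparison of means. The first needs in addition the formula for the correction and the spectra of $E^TAE$ and its inverse. The second needs the minimization property, a trial point, a second expansion and the choice of a step length. In (\ref{e:chain}), dropping some squares from a sum takes the place of these additional steps.

\bigskip\bigskip

\noindent{\bf\large 4. Consequences of the proof}

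\bigskip

Under the hypotheses of Theorem 1, the eigenbasis also gives $\|r_k\|_2^2=\|Ad_k\|_2^2\geq\lambda_{\min}(A)\|d_k\|_A^2$. Thus
\[
\|d_{k+1}\|_A^2\leq\Big(1-\frac{m\,\lambda_{\min}(A)}{n\,\lambda_{\max}(A)}\Big)\|d_k\|_A^2,
\]
and the method converges from every initial guess when the indices are selected in this way at each step.

The finer intermediate estimate of \cite[Eq. (13)]{Salkuyeh} is not lost. Write $s=Ey$ and $B=E^TAE$, so that $B$ is SPD, $\langle As,s\rangle=\langle By,y\rangle$ and $By=E^Tr_k$. The first inequality of (\ref{e:chain}), applied to $B$ and $y$, gives for any choice of $\mathcal J$
\[
\|d_k\|_A^2-\|d_{k+1}\|_A^2\geq\frac{\|E^Tr_k\|_2^2}{\lambda_{\max}(E^TAE)}.
\]

The chain (\ref{e:chain}) also shows when (\ref{e:main}) is attained.

\bigskip

\noindent{\bf Theorem 2.} {\it Under the hypotheses of Theorem 1, let $g=EE^Tr_k$. Equality holds in (\ref{e:main}) if and only if both of the following hold:
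\begin{itemize}
\item[(i)] $Ag=\lambda g$;
\item[(ii)] $m=n$, or all components of $r_k$ have the same modulus.
\end{itemize}}

\noindent{\bf Proof.} The first inequality of (\ref{e:chain}) is an equality exactly when $As=\lambda s$, because $\mu>\mu^2/\lambda$ for $0<\mu<\lambda$. In that case $As$ vanishes outside $\mathcal J$, so $As=g$. Then the second inequality is an equality too, and $g=\lambda s$ satisfies (i). Conversely, if (i) holds, the vector $x_k+g/\lambda$ has residual $r_k-g$ and so solves (\ref{e:step}). Hence $s=g/\lambda$ and $As=\lambda s$. Thus the first two inequalities are both equalities if and only if (i) holds. For the third we have
\[
n\sum_{i\in\mathcal J}(r_k)_i^2-m\|r_k\|_2^2
=\sum_{i\in\mathcal J}\sum_{j\notin\mathcal J}\big((r_k)_i^2-(r_k)_j^2\big).
\]
Every term on the right is nonnegative, so the sum is zero if and only if (ii) holds. \qquad $\Box$

\bigskip\bigskip

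\noindent{\bf\large 5. Examples}

\bigskip

\noindent{\bf Example 1.} Take $A=I$ and $r_k=(1,\ldots,1)^T$. Both sides of (\ref{e:main}) equal $m$. So the factor $m/n$ in Theorem 1 cannot be increased for any $1\leq m\leq n$.

\bigskip

\noindent{\bf Example 2.} Take $m=1$ and
\[
A=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad r_k=\begin{pmatrix}2\\-1\end{pmatrix}.
\]
Here $\lambda=3$, $\mathcal J=\{1\}$, $s=(1,0)^T$ and $As=(2,1)^T$. The squared $A$-norm of the error falls from $14/3$ to $8/3$, and (\ref{e:chain}) reads $2>5/3>4/3>5/6$. All three inequalities can therefore be strict.

\bigskip\bigskip

\noindent{\bf\large 6. Conclusion}

\bigskip

For SPD systems, the estimate of \cite{Salkuyeh} follows from two facts contained in the definition of the step: the correction vanishes outside the selected coordinates, and the new residual vanishes on them. They lead to a single chain of inequalities, which proves the estimate in full and identifies its cases of equality.

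\begin{thebibliography}{99}

\bibitem{Hong} M. Hong, X. Wang, M. Razaviyayn and Z.-Q. Luo, Iteration complexity analysis of block coordinate descent methods, Math. Program. 163 (2017) 85--114; arXiv:1310.6957.

\bibitem{Jing} Y.-F. Jing and T.-Z. Huang, On a new iterative method for solving linear systems and comparison results, J. Comput. Appl. Math. 220 (2008) 74--84.

\bibitem{Mustafa} A. Mustafa and M. Saha, A generalized projection iterative methods for solving non-singular linear systems, arXiv:2003.02581 (2020).

\bibitem{Needell} D. Needell and J. A. Tropp, Paved with good intentions: analysis of a randomized block Kaczmarz method, arXiv:1208.3805 (2012).

\bibitem{Nesterov} Y. Nesterov, Introductory Lectures on Convex Optimization: A Basic Course, Kluwer, Boston, 2004.

\bibitem{Nutini} J. Nutini, I. Laradji and M. Schmidt, Let's make block coordinate descent converge faster: faster greedy rules, message-passing, active-set complexity, and superlinear convergence, arXiv:1712.08859 (2017).

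\bibitem{Saad} Y. Saad, Iterative Methods for Sparse Linear Systems, 2nd ed., SIAM, Philadelphia, 2003.

\bibitem{Salkuyeh} D. K. Salkuyeh, A generalization of the 2D-DSPM for solving linear system of equations, arXiv:0906.1798 (2009).

\bibitem{DKS} D. K. Salkuyeh and F. Toutounian, A sparse-sparse iteration for computing a sparse incomplete factorization of the inverse of an SPD matrix, arXiv:0807.3644 (2008).

\bibitem{Ujevic} N. Ujevi\'c, A new iterative method for solving linear systems, Appl. Math. Comput. 179 (2006) 725--730.

\end{thebibliography}
\end{document}
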